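\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ff}{\mathbb{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of the Tight Bounds\\ for the Fourier Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the tight bounds between the Fourier
Discrepancy and the Total Variation distance, due to Auricchio, Codegoni,
Gualandi, and Zambon.
We obtain the lower bound from Parseval's identity, and the upper bound by
subtracting a constant from the entries of a quadratic form.
Each proof is a single chain of inequalities, which also gives the cases of
equality.
Finally, we show that their conjecture on the value of the upper bound follows
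from the Fej\'er--Jackson inequality.
\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{istances} that compare probability measures through their
Fourier transforms appear in subjects as far apart as kinetic theory
\cite{gtw} and imaging \cite{acgtv}. To relate such a distance to a more
familiar one, it is natural to ask how small and how large the first can be
once the second is fixed. The answers are known as tight bounds; see
\cite{gilardoni} for the case of $f$-divergences.

Auricchio, Codegoni, Gualandi, and Zambon \cite{acgz} defined the Fourier
Discrepancy on a grid of $N$ points. Their main result is its pair of tight
bounds: at a given Total Variation, the discrepancy is smallest when the
difference of the two measures is a multiple of $(1,-1,\dots,1,-1)$, and
largest when it is concentrated on two suitable points
\cite[Theorems~5 and~7, Corollary~1]{acgz}.\footnote{All numbering and all
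comparisons refer to the arXiv text of \cite{acgz}. We have not consulted the
later journal version.}
They conjectured that these two points lie $N/2$ steps apart.
For the lower bound, they normalise the Fourier coefficients in $\ell^1$ and
consider two auxiliary extremal problems. For the upper bound, they split the
difference of the measures into two-point pieces by an iterative procedure,
and then use convexity.

In this paper, we prove both bounds with no auxiliary problem, no
decomposition, and no appeal to the convexity of the discrepancy. This also
closes a gap, since one of the lemmas behind the original lower bound is false.
Our tools are classical. The role of pairs of Dirac masses, and the device of
centring a function before integrating it against a measure of total mass
zero, are familiar from the theory of Dobrushin's ergodicity coefficient
\cite{dobrushin,gq}. Bounding a kernel distance by the Total Variation and the
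size of the kernel is standard for the Maximum Mean Discrepancy \cite{sgfsl}.
The quadratic form that we use, with its eigenvalues and entries, appears in
\cite[Section~III-A]{acgz}, where it serves to study convexity and
derivatives. Our observation is that its smallest eigenvalue gives the lower
bound directly, and the range of its entries gives the upper bound.

In Section~\ref{sec:def}, we fix the notation and write down two elementary
identities. In Section~\ref{sec:tight}, we derive one tight bound from each of
them. We end with a proof of the conjecture, on which the preceding proofs do
not depend. No result of \cite{acgz} is assumed.

\section{The Fourier Discrepancy Function}
\label{sec:def}

In this section, we collect the definitions and the two identities on which
the proofs rest.

\subsection{Discrete measures and discrepancies}

As in \cite{acgz}, $N=2n$ is an even positive integer. We identify a real
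measure on $\{0,\frac1N,\dots,\frac{N-1}{N}\}$ with the vector
$\Delta=(\Delta_0,\dots,\Delta_{N-1})$ of its masses, and we write $\delta_j$
for the unit mass at $\frac jN$. The indices $j$ and $l$ run over
$\{0,\dots,N-1\}$. The Discrete Fourier Transform of $\Delta$ is
\[
\hat\Delta_k:=\sum_j\Delta_j\,e^{-2\pi i jk/N},\qquad k=0,\dots,N-1.
\]

\begin{definition}
For a real measure $\Delta$, we set $TV(\Delta):=\frac12\sum_j|\Delta_j|$, and
we define $\ff(\Delta)\ge0$ by
\begin{equation}\label{eq:F}
\ff^2(\Delta):=\sum_{k=1}^{n-1}\frac{|\hat\Delta_k|^2}{k^2}
+\frac{|\hat\Delta_n|^2}{N^2}.
\end{equation}
The Total Variation distance and the Fourier Discrepancy
\cite[Definition~3]{acgz} between two probability measures $\mu$ and $\nu$
are $TV(\mu-\nu)$ and $\ff(\mu-\nu)$.
\end{definition}

Following \cite{acgz}, we call $\Delta$ a \emph{null sum measure} when
$\sum_j\Delta_j=0$. Every difference of probability measures has this
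property.

\subsection{Two identities}

A null sum measure satisfies $\hat\Delta_0=0$ and, being real,
$|\hat\Delta_{N-k}|=|\hat\Delta_k|$. For such a measure, Parseval's identity
$\sum_{k=0}^{N-1}|\hat\Delta_k|^2=N\sum_j\Delta_j^2$ therefore reads
\begin{equation}\label{eq:parseval}
2\sum_{k=1}^{n-1}|\hat\Delta_k|^2+|\hat\Delta_n|^2=N\sum_j\Delta_j^2 .
\end{equation}

Next, multiplying $\hat\Delta_k$ by its conjugate gives
$|\hat\Delta_k|^2=\sum_{j,l}\Delta_j\Delta_l\cos\frac{2\pi k(j-l)}{N}$. Hence
\begin{equation}\label{eq:kernel}
\ff^2(\Delta)=\sum_{j,l}g(j-l)\,\Delta_j\Delta_l,
\end{equation}
where
\begin{equation}\label{eq:g}
g(d):=\sum_{k=1}^{n-1}\frac{\cos(2\pi kd/N)}{k^2}+\frac{\cos(\pi d)}{N^2}.
\end{equation}
The function $g$ is even and $N$-periodic. Moreover, $g(d)<g(0)$ for $0<d<N$,
because every cosine is at most $1$ and $\cos(2\pi d/N)<1$.

\section{Tight Bounds}
\label{sec:tight}

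In this section, we fix $\theta\in(0,1]$ and determine
\begin{align*}
C_L(\theta)&:=\inf\{\ff(\mu-\nu):\ TV(\mu-\nu)=\theta\},\\
C_U(\theta)&:=\sup\{\ff(\mu-\nu):\ TV(\mu-\nu)=\theta\},
\end{align*}
where $\mu$ and $\nu$ range over the probability measures on the grid.
Throughout the section, $\Delta$ is an arbitrary null sum measure with
$TV(\Delta)=\theta$, that is,
\[
\sum_j\Delta_j=0,\qquad\sum_j|\Delta_j|=2\theta .
\]

\subsection{Lower tight bound}

\begin{theorem}\label{thm:lower}
We have $\ff(\Delta)\ge 2\theta/N$, with equality if and only if
$\Delta=\pm\frac{2\theta}{N}(1,-1,\dots,1,-1)$. Hence
\[
C_L(\theta)=\frac{2\theta}{N},
\]
and an optimal pair is
\begin{align*}
\mu&=\tfrac{2\theta}{N}(1,0,\dots,1,0)+(1-\theta)\delta_0,\\
\nu&=\tfrac{2\theta}{N}(0,1,\dots,0,1)+(1-\theta)\delta_0.
\end{align*}
\end{theorem}

\begin{proof}
Since $N^2/k^2>2$ for $1\le k<n$, identity \eqref{eq:parseval} and the
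Cauchy--Schwarz inequality give
\[
N^2\,\ff^2(\Delta)\ \ge\ N\sum_j\Delta_j^2
\ \ge\ \Big(\sum_j|\Delta_j|\Big)^2=4\theta^2 .
\]
The first inequality is an equality exactly when $\hat\Delta_k=0$ for all
$k\ne n$, that is, when $\Delta$ is a multiple of $(1,-1,\dots,1,-1)$. In that
case $|\Delta_j|$ is constant, so the second is an equality too.
\end{proof}

\begin{remark}
The argument in \cite{acgz} passes through Lemma~4 of that paper, which fails
for every even $N\ge4$; see Appendix~\ref{app:example}.
Theorem~\ref{thm:lower} shows that the bound stated there is nevertheless
correct.
\end{remark}

\subsection{Upper tight bound}

\begin{theorem}\label{thm:upper}
Let $d^\star$ minimise $g$ over $\{1,\dots,N-1\}$. Then
$\ff(\Delta)\le\theta\,\ff(\delta_0-\delta_{d^\star})$, with equality for
$\Delta=\theta(\delta_0-\delta_{d^\star})$. Hence
\[
C_U(\theta)=\theta\,\ff(\delta_0-\delta_{d^\star})
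=\theta\sqrt{2g(0)-2g(d^\star)},
\]
and an optimal pair is $\mu=\delta_0$,
$\nu=(1-\theta)\delta_0+\theta\delta_{d^\star}$.
\end{theorem}

\begin{proof}
On the integers, $g$ takes values in the interval $[g(d^\star),g(0)]$, which
we write as $[c-r,c+r]$. Since $\sum_{j,l}\Delta_j\Delta_l=0$, we may subtract
$c$ from $g$ in \eqref{eq:kernel}:
\begin{equation}\label{eq:chain}
\begin{split}
\ff^2(\Delta)&=\sum_{j,l}\big(g(j-l)-c\big)\Delta_j\Delta_l\\
&\le r\sum_{j,l}|\Delta_j||\Delta_l|=4r\theta^2 .
\end{split}
\end{equation}
Again by \eqref{eq:kernel},
$\ff^2(\delta_0-\delta_{d^\star})=2g(0)-2g(d^\star)=4r$.
\end{proof}

Since $d^\star$ does not depend on $\theta$, Theorems~\ref{thm:lower}
and~\ref{thm:upper} contain the tight bounds of \cite{acgz} in full. What
follows goes beyond them.

\begin{remark}\label{rmk:equality}
Equality in \eqref{eq:chain} forces $g(j-l)=g(0)$, and thus $j=l$, whenever
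$\Delta_j\Delta_l>0$. A maximiser therefore has just one positive and one
negative entry. By \eqref{eq:kernel}, the maximisers are then exactly the
measures $\theta(\delta_j-\delta_l)$ with $g(j-l)=g(d^\star)$.
\end{remark}

\subsection{The value of the upper tight bound}

Conjecture~1 of \cite{acgz} asserts that $N/2$ is a global minimum point of
$g$ on the real interval $[0,N]$. To prove it, we use the following classical
inequality, conjectured by Fej\'er and proved by Jackson \cite{jackson}; see
\cite{ak} for related results.

\begin{proposition}\label{prop:fj}
For every integer $m\ge1$ and every $x\in(0,\pi)$,
\[
S_m(x):=\sum_{k=1}^m\frac{\sin kx}{k}>0 .
\]
\end{proposition}

For completeness, Appendix~\ref{app:fj} contains Landau's proof \cite{landau}.

\begin{theorem}\label{thm:conj}
The function $g$ is strictly decreasing on $[0,N/2]$ and strictly increasing
on $[N/2,N]$. In particular, $N/2$ is its only minimum point in $[0,N]$.
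\end{theorem}

\begin{proof}
For $0<d<n$, put $x:=\pi d/n\in(0,\pi)$. With the convention $S_0:=0$,
differentiating \eqref{eq:g} gives
\begin{align*}
g'(d)&=-\frac{\pi}{n}\Big(S_{n-1}(x)+\frac{\sin nx}{4n}\Big)\\
&=-\frac{\pi}{4n}\big(3S_{n-1}(x)+S_n(x)\big)<0 .
\end{align*}
The statement on $[N/2,N]$ follows from $g(N-d)=g(d)$.
\end{proof}

Thus $d^\star=N/2$ in Theorem~\ref{thm:upper} and Remark~\ref{rmk:equality},
which yields the formula predicted in \cite{acgz}.

\begin{corollary}\label{cor:value}
We have
\[
C_U(\theta)=\theta\,\sqrt{\sum_{k=1}^{n-1}\frac{2-2(-1)^k}{k^2}
+\frac{2-2(-1)^n}{N^2}} ,
\]
and a pair $(\mu,\nu)$ is optimal if and only if
$\mu-\nu=\theta(\delta_j-\delta_l)$ with $|j-l|=N/2$.
\end{corollary}

The expression under the root is smaller than
$4\sum_{k\ge1,\,k\text{ odd}}k^{-2}=\pi^2/2$, and it tends to this number as
$N\to\infty$. Therefore
\[
\ff(\mu-\nu)\le\frac{\pi}{\sqrt2}\,TV(\mu-\nu),
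\]
and no smaller constant works for all $N$. This sharpens the constant
$2\pi/\sqrt6$ of \cite[Proposition~1]{acgz}.

\appendices

\section{A Counterexample to the Auxiliary Lemma}
\label{app:example}

In our notation, \cite[Lemma~4]{acgz} claims that $\ff(\Delta)\ge1$ for every
null sum measure with $\sum_{k=0}^{N-1}|\hat\Delta_k|=N$. For $n\ge2$, take
$t:=1/(n^2+1)$ and
\[
\Delta_j:=t\cos\frac{2\pi j}{N}+(1-t)(-1)^j .
\]
The only non-zero Fourier coefficients of $\Delta$ are
$\hat\Delta_1=\hat\Delta_{N-1}=nt$ and $\hat\Delta_n=N(1-t)$, so the
hypotheses hold. However,
\[
\ff^2(\Delta)=n^2t^2+(1-t)^2=\frac{n^2}{n^2+1}<1 .
\]

\section{Proof of Proposition \ref{prop:fj}}
\label{app:fj}

\begin{proof}
We argue by induction on $m$, the case $m=1$ being clear. Suppose that
$S_{m-1}>0$ on $(0,\pi)$, but that $S_m\le0$ at some point of $(0,\pi)$. Since
$S_m(0)=S_m(\pi)=0$, the minimum of $S_m$ over $[0,\pi]$ is then attained at an
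interior point $x$, and $S_m(x)\le0$. Put $y:=(m+\frac12)x$. By telescoping,
\[
0=2\sin\tfrac x2\;S_m'(x)=\sum_{k=1}^m2\sin\tfrac x2\cos kx
=\sin y-\sin\tfrac x2 .
\]
Hence $\cos y=\pm\cos\frac x2$, and
\[
\sin mx=\sin y\cos\tfrac x2-\cos y\sin\tfrac x2\in\{0,\sin x\}.
\]
In both cases $\sin mx\ge0$, so $S_m(x)\ge S_{m-1}(x)>0$, a contradiction.
\end{proof}

\end{document}
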